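\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\Rbot}{\mathbb{R}_\bot}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\pskip}{\mathbf{skip}}
\newcommand{\pfail}{\mathbf{fail}}
\newcommand{\cond}{\textnormal{if }H\textnormal{ then }\alpha\textnormal{ else }\beta}
\newcommand{\sde}{d\mathbf{x}=\mathbf{b}\,dt+\sigma\,dW\ \&\ H}

\title{A Direct Proof of Measurability for Stochastic Differential Dynamic Logic over Complete Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of Measurability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Roberts, Kopylov and Nogin that formulas of Stochastic Differential Dynamic Logic have measurable semantics. Their simultaneous induction over formulas and determinized programs is replaced by one invariant: the outcomes of a program are the values of countably many random states, and each outcome leaves all later choices free. Like the original, the proof takes measurable solution processes of the differential equations as given. It also assumes a complete probability space and corrects an off-by-one error in the reading of choice sequences. Neither of these two conditions can be omitted, and completeness can be weakened to a projection property that is necessary and sufficient. The companion theorem on determinized programs is false in general. We prove it under an additional hypothesis on program symbols.
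\keywords{Dynamic logic \and Stochastic hybrid systems \and Measurability \and Nondeterminism}
\end{abstract}

\section{Introduction}
A logic can speak of the probability that a hybrid system is safe only if safety is an event. Measurability theorems therefore accompany Platzer's Stochastic Differential Dynamic Logic (sDL)~\cite{Pla11} and the assertion language of Peng, Wang, Zhan and Zhang~\cite{PWZZ15}. Roberts, Kopylov and Nogin~\cite{RKN21} identified a gap in Platzer's argument. They proposed a semantics in which differential equations stop at countably many prescribed times and nondeterminism is resolved by a sequence of binary choices. The theorem that makes their probabilistic logic well defined, and the subject of this paper, says that every formula then denotes a random variable~\cite[Theorem~2]{RKN21}.

Their proof fixes a choice sequence and argues, simultaneously with the claim for formulas, that each program maps random states to random states. Fixing the sequence creates a difficulty. In $\alpha;\beta$, the part of the sequence that $\alpha$ leaves to $\beta$ depends on the sample point, and the definitions allow this dependence to be nonmeasurable. Indeed, the claim about programs is false in general (Proposition~\ref{prop:counter}).

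We consider all choice sequences at once, and the difficulty disappears. At each sample point, the set of outputs of a program is a product
\[
\{\text{values of countably many random states}\}\times\{\text{all choice sequences}\}.
\]
The second factor is always the same, so there is nothing about it to measure. Composition, choice and iteration each become a union of families of states, and measurability of formulas follows in a few lines. The proof needs no simultaneous induction, no theorem about determinized programs and no record of consumed choices.

The result rests on three conditions, stated in Section~\ref{sec:assume}. A number read from a choice sequence is consumed together with its delimiter. The solution processes, which \cite{RKN21} also takes as given, are measurable. The probability space is complete. Completeness enters because a boundary condition is checked at \emph{every real time} before the stopping time, a quantifier that the proof in \cite{RKN21} does not treat. It requires the classical measurable projection theorem, which we prove in full. With that proof and the omitted case included, our text is longer than the original; what is simpler is the induction. No correct proof can avoid the extra step, because measurability of formulas implies the projection theorem (Proposition~\ref{prop:sharp}).

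The semantics and the final use of a countable supremum are from \cite{RKN21}. Describing a random set by countably many measurable selections is the idea of a Castaing representation~\cite{CV77}, and unfolding a program into countably many computations is standard in dynamic logic~\cite{HKT00}. Doberkat~\cite{Dob11} uses completions and the Souslin operation for measurability in a stochastic propositional dynamic logic. For the projection theorem see \cite{DM78}, and for other proofs see \cite{Bas10,The23}. Ours adapts Marczewski's argument with measurable hulls~\cite[Section~29]{Kec95}, arranged as the construction of a Hintikka set~\cite{Smu68}; we claim no novelty for it.

Section~\ref{sec:background} collects background, and Section~\ref{sec:syntax} recalls the syntax. Section~\ref{sec:semantics} gives the semantics and the theorems. Section~\ref{sec:limits} tests their hypotheses, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

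\section{Background}\label{sec:background}
\subsection{Three-Valued Logic}
The truth values are $\cL=\{\ominus<\oslash<\oplus\}$, read as false, indeterminate and true. Negation reverses the order, and conjunction is the minimum. The operator $\mathrm{sure}$ fixes $\oplus$ and sends the other two values to $\ominus$. The maximum of the empty set is $\ominus$.

\subsection{Processes and Projections}
Fix a probability space $(\Omega,\cF,\mathcal P)$, and call the members of $\cF$ events. The space is \emph{complete} if every subset of a null event is an event. A process is \emph{measurable} if it is jointly measurable in time and sample point. This holds whenever it is a random variable at each time and has right-continuous paths in a separable metric space: its value at time $s$ is then the limit of its values at the times $\lceil ns\rceil/n$.

\begin{lemma}[Measurable Projection]\label{lem:proj}
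If the probability space is complete and $B\in\mathcal B([0,t])\otimes\cF$, then $\pr B:=\{\omega\mid\exists s.\ (s,\omega)\in B\}$ is an event.
\end{lemma}

\section{Syntax}\label{sec:syntax}
We use the full language of \cite{RKN21}. Its terms, programs and formulas are
\begin{align*}
\theta,\kappa::={}&c\mid x\mid\theta*\kappa\mid\theta+\kappa\mid f_d(\theta_1,\dots,\theta_d)\mid d_t(\theta)\mid d_{B,x}(\theta)\mid\iota i\,\phi_d\\
\alpha,\beta::={}&x:=\theta\mid x:=*\mid\pskip\mid\pfail\mid\gamma\mid\sde\\
&\mid\alpha;\beta\mid\alpha\cup\beta\mid\alpha^*\mid\cond\\
\phi,\psi::={}&\theta\ge\kappa\mid p_d(\theta_1,\dots,\theta_d)\mid\lnot\phi\mid\phi\wedge\psi\mid\mathrm{sure}(\phi)\mid\ang{\alpha}\phi .
\end{align*}
Variables $x$ range over a countable set $V$, and $f_d,p_d,\gamma$ are function, formula and program symbols. The entries of $\mathbf b$ and $\sigma$ are terms. The formula $H$ contains no programs. The formula $\phi_d$ in a definite description contains neither programs nor formula symbols. We call the six kinds of program on the first program line \emph{atomic}.

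\section{Denotational Semantics}\label{sec:semantics}
Let $\Rbot$ be $\mathbb R$ with an isolated point $\bot$, meaning undefined. A \emph{proper valuation} is a map $V\to\Rbot$ that equals $\bot$ at all but finitely many variables. The space $\Val$ consists of the proper valuations, with the product topology, and two isolated points: $\triangledown$ for a crash and $\triangle$ for a violated boundary condition. It carries its Borel $\sigma$-algebra. A \emph{state} is a measurable map $z:\Omega\to\Val$. We write $\Omega_z$ for the event that $z$ is proper.

Let $\cC$ be the countable set of binary sequences that are eventually zero. We write $wC$ for the sequence $C$ prefixed by a finite word $w$. Every member of $\cC$ has the form $1^n0C$ for a unique $n$ and $C$.

An \emph{interpretation} $I$ supplies stopping times $t_0,t_1,\ldots\ge0$, measurable maps $If_d:\Rbot^d\to\Rbot$ and $Ip_d:\Rbot^d\times\Omega\to\cL$, and maps $I\gamma:\Val\times\Omega\times\cC\to\Val\times\cC$. The last are subject to the two conditions of \cite{RKN21}:
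\begin{description}
\item[(I1)] If $I\gamma(v,\omega,C)=(u,D)$, then $C=wD$ for a word $w$ such that $I\gamma(v,\omega,wD')=(u,D')$ for all $D'\in\cC$.
\item[(I2)] For each state $z$ and each $C\in\cC$, the map $\omega\mapsto\pi_1I\gamma(z(\omega),\omega,C)$ is a state.
\end{description}
Here $\pi_1$ is the first component. Nothing requires the second component to be measurable.

\subsection{Definitions}
At $v\in\{\triangledown,\triangle\}$, every term has value $\bot$, every formula has value $\oslash$, and every program returns $(v,C)$ on input $C$. The clauses below are for proper $v$. For a state $z$, the notation $Iz\sem{\cdot}$ means that $z(\omega)$ is substituted for $v$.

\subsubsection{Term Semantics}
The value $Iv\sem{\theta}\in\Rbot$ is computed as usual for constants, variables, arithmetic and function symbols, with $\bot$ absorbing in sums and products. For each differential and definite description, \cite{RKN21} specifies a candidate function of $v$. The term denotes this function if it is measurable, and the constant $\bot$ otherwise. The form of the candidates will not matter.

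\subsubsection{Program Semantics}
The pair $Iv\sem{\alpha}(\omega,C)$ consists of a final valuation and the unread choices. Put $\alpha^0=\pskip$ and $\alpha^{n+1}=\alpha;\alpha^n$. Then
\begin{align*}
Iv\sem{\pskip}(\omega,C)&=(v,C), & Iv\sem{\alpha\cup\beta}(\omega,0C)&=Iv\sem{\alpha}(\omega,C),\\
Iv\sem{\pfail}(\omega,C)&=(\triangledown,C), & Iv\sem{\alpha\cup\beta}(\omega,1C)&=Iv\sem{\beta}(\omega,C),\\
Iv\sem{\gamma}(\omega,C)&=I\gamma(v,\omega,C), & Iv\sem{\alpha^*}(\omega,1^n0C)&=Iv\sem{\alpha^n}(\omega,C),
\end{align*}
and $Iv\sem{\alpha;\beta}(\omega,C)=Iu\sem{\beta}(\omega,D)$, where $(u,D)=Iv\sem{\alpha}(\omega,C)$. A conditional acts as $\alpha$, $\beta$ or $\pfail$ when $H$ has value $\oplus$, $\ominus$ or $\oslash$, respectively.

Assignments read no choices. The program $x:=\theta$ sets $x$ to $Iv\sem{\theta}$, or crashes if that value is $\bot$. The program $x:=*$ sets $x$ to $U(\omega)$ for a fresh uniform random variable $U$.\footnote{Freshness is informal in \cite{RKN21}. One can select $U$ from a fixed sequence by a counter kept in a reserved variable. We use only that the new valuation is a measurable function of $(v,\omega)$.}

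For $\sde$, let $X_s(v,\omega)$ be the valuation reached at time $s$ by the solution started at $v$, ignoring $H$. It is $\triangledown$ where the solution is undefined, and we put $X_s(v,\omega)=v$ for improper $v$. On input $1^n0C$ the program returns $(u,C)$, where, with $X_s=X_s(v,\omega)$,
\[
u=\begin{cases}
\triangledown&\text{if an entry of $\mathbf b$ or $\sigma$ is $\bot$ at $X_s$ for some $s\in[0,t_n]$,}\\
\triangle&\text{otherwise, if $IX_s\sem{H}(\omega)\ne\oplus$ for some $s\in[0,t_n]$,}\\
X_{t_n}&\text{otherwise.}
\end{cases}
\]
The priority between the first two cases is left open in \cite{RKN21}. Reversing it changes nothing below.

\subsubsection{Formula Semantics}
A comparison $\theta\ge\kappa$ has value $\oslash$ if either side is $\bot$, and its usual value otherwise. A formula symbol applies $Ip_d$ to the values of its arguments and to $\omega$. The connectives act as in Section~\ref{sec:background}. Finally,
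\[
Iv\sem{\ang{\alpha}\phi}(\omega)=\max\{Iu\sem{\phi}(\omega)\mid C\in\cC,\ u=\pi_1Iv\sem{\alpha}(\omega,C),\ u\ne\triangle\}.
\]

\subsection{Assumptions}\label{sec:assume}
\begin{description}
\item[(A1)] Iterations and differential equations consume the whole block $1^n0$, as in the clauses above.
\item[(A2)] For each interpretation, equation and state $z$, the process $(s,\omega)\mapsto X_s(z(\omega),\omega)$ is measurable.
\item[(A3)] The probability space is complete.
\end{description}
The clauses printed in \cite{RKN21} inspect the final $0$ of a block but leave it on the sequence. This contradicts that paper's own no-look-ahead lemma, and (A1) is the correction.

Solutions are not constructed in \cite{RKN21}, whose proof treats the measurability of It\^o integrals as part of their definition. Assumption (A2) makes this premise precise. By Section~\ref{sec:background}, it holds if the solution from each state is a random variable at each time and has right-continuous paths.

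Assumption (A3) is customary in stochastic calculus and is explicit in \cite{PWZZ15}, although not in \cite{RKN21}.

\subsection{Measurability Theorems}
The theorems are numbered as in \cite{RKN21}, and $I$ is an arbitrary interpretation throughout.

\begin{theorem}[Terms and Program-Free Formulas]\label{thm:term}
For every term $\theta$ and program-free formula $H$, the maps $v\mapsto Iv\sem{\theta}$ and $(v,\omega)\mapsto Iv\sem{H}(\omega)$ are measurable. Hence so are $Iz\sem{\theta}$ and $Iz\sem{H}$ for every state $z$.
\end{theorem}

The main result is the following.

\begin{theorem}[Formulas]\label{thm:formula}
Assume (A1)--(A3). For every formula $\phi$ and state $z$, the map $Iz\sem{\phi}:\Omega\to\cL$ is measurable.
\end{theorem}

It comes from two lemmas. The first handles a single step, and the second is the invariant described in the introduction.

\begin{lemma}[Atomic Programs]\label{lem:atom}
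Assume (A2) and (A3). If $\alpha$ is atomic, $z$ is a state and $C\in\cC$, then $\omega\mapsto\pi_1Iz\sem{\alpha}(\omega,C)$ is a state.
\end{lemma}

\begin{lemma}[Outcomes]\label{lem:out}
Assume (A1)--(A3). For every program $\alpha$ and state $z$ there is a nonempty countable set $\alpha[z]$ of states such that, for every $\omega$,
\begin{equation}\label{eq:out}
\{Iz\sem{\alpha}(\omega,C)\mid C\in\cC\}=\{y(\omega)\mid y\in\alpha[z]\}\times\cC .
\end{equation}
\end{lemma}

We also record a corrected form of the third theorem of \cite{RKN21}. The proof of Theorem~\ref{thm:formula} does not use it.

\begin{theorem}[Determinized Programs]\label{thm:program}
Assume (A2) and (A3). Assume also that both components of $\omega\mapsto I\gamma(z(\omega),\omega,C)$ are measurable for all $\gamma$, $z$ and $C$, where $\cC$ is discrete. Then both components of $\omega\mapsto Iz\sem{\alpha}(\omega,C)$ are measurable for all $\alpha$, $z$ and $C$.
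\end{theorem}

\section{Limits of the Theorems}\label{sec:limits}
Completeness is used only through Lemma~\ref{lem:proj}, and the conclusion of that lemma is exactly what is needed.

\begin{proposition}\label{prop:sharp}
Assume (A1) and (A2), and give $dx=1\,dt+0\,dW$ its obvious solution. Then $Iz\sem{\phi}$ is measurable for all $I,z,\phi$ if and only if $\pr B\in\cF$ for all $t\ge0$ and all $B\in\mathcal B([0,t])\otimes\cF$.
\end{proposition}

So the argument proves measurability of formulas on every probability space where it is true. The condition fails for the Borel $\sigma$-algebra of an uncountable Polish space, since by Suslin's theorem such a space has an analytic subset that is not Borel~\cite[Section~14]{Kec95}.

\begin{proposition}\label{prop:counter}
Suppose that some subset of $\Omega$ is not an event.
\begin{enumerate}
\item[(a)] Without the extra hypothesis of Theorem~\ref{thm:program}, the map $\omega\mapsto\pi_1Iz\sem{\alpha}(\omega,C)$ need not be measurable. Thus \cite[Theorem~3]{RKN21} fails as stated.
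\item[(b)] If the final $0$ of a block is left on the choice sequence, then $Iz\sem{\phi}$ need not be measurable.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
Under (A1)--(A3), every formula of sDL is measurable because the outcomes of each program are enumerated by countably many states. This remains true for interpretations in which a run with a fixed choice sequence is not measurable. We have not examined the axioms or the uniform substitution calculus of \cite{RKN21}.

\subsection{Future Work}
The language admits arbitrary measurable coefficients, for which solutions need not exist or be unique. A canonical choice of the processes $X$ in that generality would turn (A2) into a theorem.

\appendix
\section{Proofs}\label{sec:proofs}
We repeatedly use that a map is measurable if it agrees with a measurable map on each of countably many events that cover $\Omega$.

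\subsection{Measurability of Formulas}

\begin{proof}[Theorem~\ref{thm:term}]
Constants and variables are measurable functions of $v$. So are differentials and descriptions, by definition. Every other term or program-free formula applies a measurable operation to $\omega$ and the values of its immediate subexpressions, and is constant on $\{\triangledown,\triangle\}$. Induction gives the first claim, and composing with $\omega\mapsto(z(\omega),\omega)$ gives the second.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:atom}]
Off $\Omega_z$ the map equals $z$. On $\Omega_z$, the cases $\pskip$, $\pfail$ and $x:=*$ are immediate, $x:=\theta$ follows from Theorem~\ref{thm:term}, and $\gamma$ is (I2).

For a differential equation, $C$ fixes a stopping time $t$. Write $X_s=X_s(z(\omega),\omega)$. By (A2) and Theorem~\ref{thm:term}, the sets
\begin{align*}
B_1&=\{(s,\omega)\mid s\le t,\ \text{an entry of $\mathbf b$ or $\sigma$ is $\bot$ at $X_s$}\},\\
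B_2&=\{(s,\omega)\mid s\le t,\ IX_s\sem{H}(\omega)\ne\oplus\}
\end{align*}
lie in $\mathcal B([0,t])\otimes\cF$. By Lemma~\ref{lem:proj} their projections are events. Within $\Omega_z$, the map equals $\triangledown$ on $\pr B_1$, $\triangle$ on $\pr B_2\setminus\pr B_1$, and the state $X_t$ elsewhere.\qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:out}]
We use induction on $\alpha$, for all $z$ at once. Off $\Omega_z$ the left side of \eqref{eq:out} is $\{z(\omega)\}\times\cC$. We can reset every member of $\alpha[z]$ to $z$ there, so it suffices to check \eqref{eq:out} on $\Omega_z$.

For atomic $\alpha$, take the states of Lemma~\ref{lem:atom}, one for each $C\in\cC$. An atomic program reads a finite word and passes on whatever follows it. For $\gamma$ this is (I1), for an equation the word is $1^n0$, and otherwise the word is empty. Hence each reachable valuation is reachable with every remainder, which is \eqref{eq:out}.

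For the three regular operations, put
\[
(\alpha;\beta)[z]=\bigcup_{y\in\alpha[z]}\beta[y],\qquad
(\alpha\cup\beta)[z]=\alpha[z]\cup\beta[z],\qquad
\alpha^*[z]=\bigcup_{n\ge0}\alpha^n[z].
\]
By the hypothesis for $\alpha$, the inputs that $\beta$ receives in $\alpha;\beta$ are exactly the pairs $(y(\omega),D)$ with $y\in\alpha[z]$ and $D\in\cC$. The hypothesis for $\beta$ at each $y$ now gives \eqref{eq:out} for $\alpha;\beta$, and repeating this step gives it for every $\alpha^n$. It follows for $\alpha\cup\beta$ and $\alpha^*$ because each prefix $0$, $1$ or $1^n0$ can be followed by any member of $\cC$.

For a conditional, take one state for each pair $(y,y')\in\alpha[z]\times\beta[z]$. It equals $y$, $y'$ or $\triangledown$ where $Iz\sem{H}$ is $\oplus$, $\ominus$ or $\oslash$, respectively. These three sets are events by Theorem~\ref{thm:term}, and \eqref{eq:out} holds on each.\qed
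\end{proof}

\begin{proof}[Theorem~\ref{thm:formula}]
We use induction on $\phi$, for all $z$ at once. Off $\Omega_z$ the value is $\oslash$, so we work on $\Omega_z$. Theorem~\ref{thm:term} covers comparisons and formula symbols, and the connectives are operations on the finite set $\cL$. By Lemma~\ref{lem:out},
\[
Iz\sem{\ang{\alpha}\phi}(\omega)=\max_{y\in\alpha[z]}
\begin{cases}
Iy\sem{\phi}(\omega)&\text{if }y(\omega)\ne\triangle,\\
\ominus&\text{otherwise.}
\end{cases}
\]
By the induction hypothesis, this is a maximum of countably many measurable functions.\qed
\end{proof}

\subsection{Measurable Projection}

\begin{proof}[Lemma~\ref{lem:proj}]
A \emph{box} is a set $J\times F$ with $J\subseteq[0,t]$ compact and $F\in\cF$. The complement of a box is a countable union of boxes. By De Morgan's laws, the sets built from boxes by countable unions and intersections therefore form a $\sigma$-algebra. So $B$ is the root of a countable well-founded tree of sets in which each leaf is a box and each other node is the union or the intersection of its children.

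For a nonempty finite set $p$ of nodes, let $K_p$ be an event of least probability containing $\pr\bigcap p$. One is obtained by intersecting a minimizing sequence. Take $K_p=\emptyset$ if $\bigcap p=\emptyset$. By minimality, every event that contains $\pr\bigcap p$ contains $K_p$ up to a null set. Hence, outside a single null event $N$, the following countably many inclusions hold for all $p$ and $D\in p$:
\begin{enumerate}
\item[(i)] $K_p\subseteq F$, if $D=J\times F$ is a leaf;
\item[(ii)] $K_p\subseteq K_{p\cup\{D'\}}$ for each child $D'$ of $D$, if $D$ is an intersection;
\item[(iii)] $K_p\subseteq\bigcup_{D'}K_{p\cup\{D'\}}$, with $D'$ ranging over the children of $D$, if $D$ is a union.
\end{enumerate}

Fix $\omega\in K_{\{B\}}\setminus N$. Start from $p=\{B\}$ and add nodes one at a time, keeping $\omega\in K_p$. By (ii) we may add any child of an intersection in $p$, and by (iii) some child of any union in $p$. There are countably many such tasks, so we can visit each infinitely often and perform it whenever its parent node is present. The resulting set $\Gamma$ of nodes contains every child of each of its intersections and some child of each of its unions.

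At every finite stage $K_p\ne\emptyset$, so $\bigcap p\ne\emptyset$. The compact sets $J$ of the leaves $J\times F$ in $\Gamma$ thus have the finite intersection property, and so have a common point $s$. By (i), $(s,\omega)$ lies in every leaf in $\Gamma$. By induction up the tree it lies in every node in $\Gamma$, including $B$. We have shown
\[
K_{\{B\}}\setminus N\subseteq\pr B\subseteq K_{\{B\}},
\]
and completeness gives $\pr B\in\cF$.\qed
\end{proof}

\subsection{The Remaining Statements}

\begin{proof}[Theorem~\ref{thm:program}]
We use induction on $\alpha$, for all $z$ and $C$, and again work on $\Omega_z$. For atomic programs the first component is measurable by Lemma~\ref{lem:atom}. The second is constant, except for $\gamma$, where it is measurable by assumption.

For $\alpha;\beta$, let $(y,c)$ be the measurable pair returned by $\alpha$. On each of the countably many events $\{c=D\}$, the output agrees with the measurable map $Iy\sem{\beta}(\cdot,D)$. Repeating this step covers every $\alpha^n$. For fixed $C$, a choice or an iteration runs $\alpha$, $\beta$ or some $\alpha^n$ on a fixed sequence. A conditional runs $\alpha$, $\beta$ or $\pfail$ on each of three events.\qed
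\end{proof}

\begin{proof}[Proposition~\ref{prop:sharp}]
The condition is sufficient because (A3) entered the proof of Theorem~\ref{thm:formula} only through the conclusion of Lemma~\ref{lem:proj}. Conversely, let $B\in\mathcal B([0,t])\otimes\cF$. Put $Ip_1(r,\omega)=\ominus$ if $(r,\omega)\in B$, and $\oplus$ otherwise. Choose all stopping times at least $t$, and let $z$ be a constant proper state with $x=0$. Then
\[
\ang{dx=1\,dt+0\,dW\ \&\ p_1(x)}\,(0\ge0)
\]
has value $\ominus$ on $\pr B$, where every run ends in $\triangle$, and value $\oplus$ elsewhere. If the formula is measurable, then $\pr B\in\cF$.\qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:counter}]
Let $A\notin\cF$. Let $I\gamma$ leave the valuation unchanged, consume one choice if $\omega\in A$, and consume none otherwise. This satisfies (I1) and (I2). Put $\beta=(x:=0\cup x:=1)$, and let $z$ be a constant proper state.

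For (a), run $\gamma;\beta$ on $C=1000\cdots$. It ends with $x=0$ exactly when $\omega\in A$.

For (b), the program $\pskip^*$ now leaves exactly the sequences that begin with $0$. Off $A$, this $0$ forces the left branch of $\beta$. On $A$, $\gamma$ removes it and both branches are available. So $\ang{\pskip^*;\gamma;\beta}\,(x\ge1)$ has value $\oplus$ exactly on $A$.\qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bas10} Bass, R.F.: The measurability of hitting times. Electron. Commun. Probab. \textbf{15}, 99--105 (2010). Correction: \textbf{16}, 189--191 (2011). Corrected version: arXiv:1001.3619
\bibitem{CV77} Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Lecture Notes in Mathematics, vol.~580. Springer (1977)
\bibitem{DM78} Dellacherie, C., Meyer, P.-A.: Probabilities and Potential. North-Holland (1978)
\bibitem{Dob11} Doberkat, E.-E.: Towards a coalgebraic interpretation of propositional dynamic logic. arXiv:1109.3685 (2011)
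\bibitem{HKT00} Harel, D., Kozen, D., Tiuryn, J.: Dynamic Logic. MIT Press (2000)
\bibitem{Kec95} Kechris, A.S.: Classical Descriptive Set Theory. Springer (1995)
\bibitem{PWZZ15} Peng, Y., Wang, S., Zhan, N., Zhang, L.: Extending Hybrid CSP with probability and stochasticity. arXiv:1509.01660 (2015)
\bibitem{Pla11} Platzer, A.: Stochastic differential dynamic logic for stochastic hybrid programs. In: CADE-23. LNCS, vol.~6803. Springer (2011)
\bibitem{RKN21} Roberts, M., Kopylov, A., Nogin, A.: Semantics and axiomatization for stochastic differential dynamic logic. arXiv:2102.09667 (2021)
\bibitem{Smu68} Smullyan, R.M.: First-Order Logic. Springer (1968)
\bibitem{The23} Theodorakopoulos, S.: New proofs to measurable, predictable and optional section theorems. arXiv:2310.13086 (2023)
\end{thebibliography}

\end{document}
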